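# How Conditional Independence in Possibility Theory Depends on the *t*-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic conditional independence is defined relative to a $t$-norm. We determine when two $t$-norms give rise to the same independence structures, or equivalently to the same inference rules. The continuous $t$-norms fall into exactly three classes. These form a strict chain (Gödel, product, Łukasiewicz), and four variables are necessary and sufficient to tell them apart. For strictly positive distributions there are exactly five classes. We then admit finite scales of possibility degrees and find a complete invariant, the set of nilpotency orders of the degrees. One $t$-norm realizes all the structures of another if and only if its set of orders contains that of the other. In particular, the structures of the Łukasiewicz scale with $m$ steps all occur on the scale with $n$ steps if and only if $m=\lceil n/c\rceil$ for some positive integer $c$. Thus a scale with more degrees can lack structures available on a scale with fewer.

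## 1 INTRODUCTION

A multidimensional model is usually specified first by its conditional independences, and only afterwards by numbers. In possibility theory the modeller must also choose a $t$-norm. Building on the conditioning of (de Cooman 1997), the paper (Vejnarová 2000) studies an independence relation $I_T$ for every continuous $t$-norm $T$. All these relations are semi-graphoids, and they are graphoids when $T$ is Archimedean and the distribution is strictly positive. This leaves open how much the choice matters. Which patterns of independence and dependence can be realized with one $t$-norm but not with another?

Comparisons of this kind have been made between individual calculi. Probability, database relations and Spohn's conditional functions obey different inference rules (Studený 1992) (Studený 1993). Three families of $t$-norms are tested against the graphoid axioms in (Fonck 1994), with pointwise definitions of independence. Semirings are compared in (Hannula 2024), where the main hypotheses are cancellativity and the absence of zero divisors. Among continuous $t$-norms, only the strict ones satisfy both. We know of no earlier classification of the whole family $I_T$.

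We give such a classification in Section 3. In Section 4 we extend it to finite scales, which are common in qualitative uses of possibility theory. There the answer is arithmetical: independence statements mention no numbers, yet they detect how many times a degree must be combined with itself before it vanishes.

## 2 BASIC TERMINOLOGY

### 2.1 TRIANGULAR NORMS

A *scale* is either $[0,1]$ with a continuous $t$-norm, or a finite chain with at least two elements and a divisible $t$-norm. We denote a scale by its $t$-norm $T$, write $x*y$ for $T(x,y)$, and write $x^j$ for powers. *Divisible* means that $u\le w$ implies $u=w*z$ for some $z$. Continuous $t$-norms are divisible, and divisibility is exactly what makes conditional distributions exist.

The following *basic scales* will be written additively, with the order reversed. Their elements are *costs*: cost $0$ means fully possible, and the top cost $\tau$ means impossible. The operation is $x\oplus y=\min(\tau,x+y)$.

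(i) $\mathbf P=[0,\infty]$ with $\tau=\infty$ is the product $t$-norm, via $-\log$.

(ii) $\mathbf L=[0,1]$ with $\tau=1$ is Łukasiewicz' $t$-norm.

(iii) $\mathbf L_n=\{0,\dots,n\}$ with $\tau=n$ is the Łukasiewicz scale with $n$ steps. The scale $\mathbf L_1$ is the crisp one.

We use the ordinal sum theorem, due to (Mostert and Shields 1957) for $[0,1]$ and to (Mayor and Torrens 1993) for finite chains.

**Proposition 1** *The idempotents of a scale form a closed set, and $x*y=x$ whenever $x\le e\le y$ for an idempotent $e$. If $a<b$ are consecutive idempotents, then $([a,b],*)$ is isomorphic to $\mathbf P$ or $\mathbf L$ in the continuous case, and to some $\mathbf L_n$ in the finite case.*

These intervals are the *components* of $T$. Components isomorphic to $\mathbf P$ are *strict*, and those isomorphic to $\mathbf L$ are *nilpotent*. Gödel's $t$-norm, the minimum on $[0,1]$, has no components.

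The *order* of $x$ is the least $m\ge1$ with $x^m=x^{m+1}$, or $\infty$ if there is none. The *spectrum* $\operatorname{Sp}(T)$ is the set of orders of all elements, with $\infty$ added if they are unbounded. Proposition 1 gives the following values.

| Scale | Spectrum |
|---|---|
| Gödel's $t$-norm | $\{1\}$ |
| any other continuous $t$-norm without nilpotent components | $\{1,\infty\}$ |
| continuous, with a nilpotent component | $\{1,2,3,\dots,\infty\}$ |
| finite | $\{\lceil n/c\rceil:\ \mathbf L_n\text{ is a component},\ c=1,2,\dots\}$ |

### 2.2 DISTRIBUTIONS AND INDEPENDENCE

We consider finitely many variables, each with a finite universe of arbitrary size. A *distribution* $\pi$ maps the product of the universes to the scale and attains the value $1$. Marginals are obtained by maximization. The *support* is the set of tuples that are not impossible. A *version* of $\pi(a|c)$ is any solution of $\pi(c)*\pi(a|c)=\pi(a,c)$.

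For disjoint sets of variables $A,B,C$, the statement $I(A,B|C)$ *holds* if

$$\pi(a,b,c)=\pi(c)*\pi(a|c)*\pi(b|c)\quad\text{for all }a,b,c. \tag{1}$$

This is the relation $I_T$ of (Vejnarová 2000), with the almost everywhere equality written out. The right side equals both $\pi(a,c)*\pi(b|c)$ and $\pi(b,c)*\pi(a|c)$, so it does not depend on the versions. On a basic scale we write $\kappa$ for the distribution. Marginals are then minima, and (1) becomes

$$\kappa(a,b,c)=\min\{\tau,\ \kappa(a,c)+\kappa(b,c)-\kappa(c)\}\quad\text{whenever }\kappa(c)<\tau. \tag{2}$$

The *structure* $M(\pi)$ is the set of statements that hold for $\pi$. We denote by $\mathcal S(T)$ the class of all structures over $T$, and by $\mathcal S^+(T)$ the class of those of strictly positive distributions. A *rule* says that finitely many statements imply another one.

## 3 CONTINUOUS *T*-NORMS

### 3.1 REDUCTION TO COMPONENTS

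The two lemmas of this subsection hold for all scales. The first extends Lemmas 1 and 2 of (Vejnarová 2000).

**Lemma 1** *$I(A,B|C)$ holds if and only if $\pi(a,b,c)=f(a,c)*g(b,c)$ for some functions $f,g$ with values in the scale.*

*Proof.* Equation (1) is such a factorization. Conversely, put $f(c)=\max_a f(a,c)$ and $g(c)=\max_b g(b,c)$. By divisibility, $f(a,c)=f(c)*f'(a,c)$ and $g(b,c)=g(c)*g'(b,c)$. Then $\pi(c)=f(c)*g(c)$, $\pi(a,c)=\pi(c)*f'(a,c)$ and $\pi(b,c)=\pi(c)*g'(b,c)$. So $f'$ and $g'$ are versions satisfying (1). □

A *homomorphism* of scales is a monotone map $h$ that preserves $*$ and its unit. It need not preserve impossibility. It commutes with marginalization and takes versions to versions. Hence the two sides of (1) for $h\circ\pi$ are the images of the two sides for $\pi$. In particular $M(\pi)\subseteq M(h\circ\pi)$, with equality if $h$ is injective.

**Lemma 2** *(i) If a statement $\sigma$ fails for $\pi$, then it fails for $h\circ\pi$ for some homomorphism $h$ onto $\mathbf L_1$ or onto a component of $T$.*

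*(ii) $\mathcal S(T)$ consists of the finite intersections of structures, on a common set of variables, taken from $\mathcal S(\mathbf L_1)$ and from the classes $\mathcal S(K)$ of the components $K$ of $T$.*

*Proof.* (i) Let $u<v$ be the values of the two sides of (1) at a point where they differ. If some idempotent $e$ satisfies $u<e\le v$, take the indicator of $[e,1]$. Otherwise $u$ and $v$ lie in one component $[a,b]$, and we take $h(x)=\min(b,\max(a,x))$. By Proposition 1 these maps are homomorphisms, and they separate $u$ from $v$.

(ii) By (i), every structure is such an intersection. (If no statement fails, use a constant crisp distribution.) Conversely, $\mathbf L_1$ embeds in $T$. So does a component $[a,b]$, by fixing $[a,b)$ and sending $b$ to $1$.

It remains to show that $\mathcal S(T)$ is closed under intersection. Given $\pi_1$ and $\pi_2$, pair their corresponding variables and put $\pi(x,x')=\pi_1(x)*\pi_2(x')$. All marginals of $\pi$ have the same product form. Factorizations for $\pi_1$ and $\pi_2$ therefore combine into one for $\pi$. A factorization for $\pi$ gives one for $\pi_1$ when we fix $x'$ with $\pi_2(x')=1$, and symmetrically for $\pi_2$. By Lemma 1, $M(\pi)=M(\pi_1)\cap M(\pi_2)$. □

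Since the classes are closed under intersection, $\mathcal S(T)\subseteq\mathcal S(T')$ means precisely that every rule valid for $T'$ is valid for $T$.

### 3.2 THE THREE CLASSES

Put $\mathcal G=\mathcal S(\mathbf L_1)$, $\mathcal P=\mathcal S(\mathbf P)$ and $\mathcal L=\mathcal S(\mathbf L)$. The class $\mathcal G$ is that of embedded multivalued dependencies in finite database relations. Consider the rules

(R1) $[I(A,B|C)\wedge I(A,B|D)\wedge I(C,D|AB)]\to I(A,B|CD)$,

(R2) $[I(A,B|C)\wedge I(A,B|D)\wedge I(C,D|AB)\wedge I(A,B|\emptyset)]\to I(A,B|CD)$.

Four-variable rules of this kind are the tool by which calculi are separated in (Studený 1992) and (Studený 1993). We claim no novelty for the rules themselves.

**Lemma 3** *(R1) is valid in $\mathcal G$, and (R2) is valid in $\mathcal P$.*

*Proof.* In the crisp case, let $(a,c,d)$ and $(b,c,d)$ be possible. By the first two premises, $(a,b,c)$ and $(a,b,d)$ are possible. By the third, so is $(a,b,c,d)$.

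Over $\mathbf P$, sending all finite costs to $0$ is a homomorphism onto $\mathbf L_1$. By (R1), the possible pairs $(a,b)$ for fixed $c,d$ therefore form a rectangle. On this rectangle

$$\kappa(a,b,c,d)=\kappa(a,b,c)+\kappa(a,b,d)-\kappa(a,b).$$

Each term on the right is a function of $a$ plus a function of $b$, so the left side has the form $f(a)+g(b)$. Moving a constant between $f$ and $g$ makes both non-negative. Extend them by $\infty$ and apply Lemma 1. □

In the following examples $A,B,C,D$ take values in $\{0,1\}$.

**Example 1** Over $\mathbf P$, give cost $0$ to the tuples $0000$, $1010$, $0101$, cost $1$ to $0100$, $1000$, $1100$, and cost $\infty$ to the rest. Then $\kappa(a,b,c)=a$ for $c=0$, and $\kappa(a,b,d)=b$ for $d=0$. Each of $c=1$ and $d=1$ determines the whole tuple. Given $(a,b)$, at most one of $C,D$ varies. So the premises of (R1) hold. The conclusion fails, because $\kappa(a,b,0,0)=\max(a,b)$. ◇

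**Example 2** Over $\mathbf P$, put $w_0=a$, $w_1=b$ and $\kappa(a,b,c,d)=w_c+w_d-ab$. Since $\min(w_0,w_1)=ab$, we have $\kappa(a,b,c)=w_c$, $\kappa(a,b,d)=w_d$ and $\kappa(a,b)=ab$. The premises of (R1) follow, but $\kappa(a,b,0,1)=\max(a,b)$. So (R1) fails even for a strictly positive distribution. ◇

**Example 3** Over $\mathbf L_3$, which embeds in $\mathbf L$, let

$$\kappa(a,b,c,d)=\begin{cases}c+d&\text{if }a=b=0,\\ 2&\text{if }a\ne b,\\ 3&\text{if }a=b=1.\end{cases}$$

Clearly $I(C,D|AB)$ holds. The relevant tables in $(a,b)$ all have the form $\left(\begin{smallmatrix}j&2\\2&3\end{smallmatrix}\right)$ with $j\le2$. Such a table satisfies (2) if and only if $4-j\ge3$. We have $j=0$ without conditioning, and $j\le1$ given only one of $C,D$. But $j=2$ given $c=d=1$. So (R2) fails. ◇

**Theorem 1** *Let $T$ be a continuous $t$-norm. Then $\mathcal S(T)=\mathcal G$ if $T$ is Gödel's $t$-norm, $\mathcal S(T)=\mathcal L$ if $T$ has a nilpotent component, and $\mathcal S(T)=\mathcal P$ otherwise. On four or more variables,*

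$$\mathcal G\subsetneq\mathcal P\subsetneq\mathcal L .$$

*On at most three variables the classes coincide.*

*Proof.* The scale $\mathbf L_1$ embeds in $\mathbf P$. The map $x\mapsto\min(1,x/N)$ is a homomorphism from $\mathbf P$ to $\mathbf L$. For a given distribution and large $N$, it is injective on the finitely many values taken by the two sides of (1). This proves both inclusions, and Lemma 2 then determines $\mathcal S(T)$. The inclusions are strict by Lemma 3 and Examples 1 and 3.

A semi-graphoid on $X,Y,Z$ is determined by its six statements about pairs of variables. If $I(X,Y|\emptyset)$ fails and $I(X,Y|Z)$ holds, then all three unconditional statements fail, by contraction and decomposition. If $I(X,Y|Z)$ fails and $I(X,Y|\emptyset)$ holds, then all three conditional statements fail, by contraction and weak union.

So the set of failures is a union of sets of three kinds: both statements about one pair, the three unconditional statements, and the three conditional ones. These are the failure sets of the binary relations "$X=Y$, $Z$ constant", "$X=Y=Z$" and "$X+Y+Z$ is even". By Lemma 2, the structure lies in $\mathcal G$. □

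### 3.3 STRICTLY POSITIVE DISTRIBUTIONS

Let $\mathcal N=\mathcal S^+(\mathbf P)$, and let $\mathcal N\wedge\mathcal G$ consist of the intersections of a member of $\mathcal N$ with a member of $\mathcal G$. Call a component $[a,b]$ *raised* if $a>0$.

**Theorem 2** *For a continuous $t$-norm $T$, the class $\mathcal S^+(T)$ equals*

*(i) $\mathcal N$, if $T$ is Archimedean;*

*(ii) $\mathcal G$, if $T$ is Gödel's $t$-norm;*

*(iii) $\mathcal N\wedge\mathcal G$, if the only component is $[0,b]$ with $b<1$;*

*(iv) $\mathcal P$, if raised components exist and are all strict;*

*(v) $\mathcal L$, if some raised component is nilpotent.*

*These five classes are distinct.*

*Proof.* When all costs are below $\tau$, the truncation in (2) can be omitted. Rescaling therefore gives $\mathcal S^+(\mathbf L)=\mathcal N$, which proves (i).

In the other cases, the homomorphism of Lemma 2 onto a component $[0,b]$ preserves strict positivity. Such a component thus contributes only members of $\mathcal N$. The class $\mathcal N$ is contained in $\mathcal P$, and it is closed under intersection by the construction in Lemma 2. This gives the upper bounds.

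For the lower bounds, the embedding of a raised component takes only positive values. So does the embedding of $\mathbf L_1$ as $\{e,1\}$, for an idempotent $0<e<1$. This settles (ii), (iv) and (v). For (iii), combine a distribution with values in $(0,b)\cup\{1\}$ and one with values in $\{b,1\}$ as in Lemma 2. The result is strictly positive.

The intersection axiom holds in $\mathcal N$ and fails in $\mathcal G$ (Vejnarová 2000, Theorem 4 and Example 1). So $\mathcal N$ differs from every member of the chain $\mathcal G\subseteq\mathcal N\wedge\mathcal G\subseteq\mathcal P\subsetneq\mathcal L$. The first inclusion is strict by Example 2.

For the second inclusion, add $I(A,B|E)$ and $I(A,E|B)$ to the premises of (R1). The resulting rule is valid in $\mathcal G$. It is also valid in $\mathcal N$, where intersection and decomposition give $I(A,B|\emptyset)$ and (R2) applies. Hence it is valid in $\mathcal N\wedge\mathcal G$. Example 1, with $E$ a copy of $B$, violates it. □

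## 4 FINITE SCALES AND THE SPECTRUM

We now show that independence structures determine the spectrum. We use variables indexed by equivalence relations, as in (Herrmann 1995), and a lattice-valued distance, as in (Jónsson 1953). Repeating variables in order to express functional dependence is also a known device in database and probability theory. It needs a separate proof here because of truncation.

### 4.1 CONFIGURATIONS AND THEIR REALIZATIONS

**Lemma 4** *Let $\kappa$ be a distribution over a basic scale, with its variables divided into triples. Suppose that each variable, given either other member of its triple, is independent of all remaining variables. Then there is a distribution over the same scale, with the same structure, in which the members of each triple are equal on the support.*

*Proof.* Among the distributions with this structure, choose one with the least sum of the sizes of the universes. Let $U,V,W$ be a triple. By symmetry and renaming of values, it suffices to show that $V$ determines $U$ on the support.

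Suppose that $u\ne u'$ and $\kappa(u,v),\kappa(u',v)<\tau$, with $d=\kappa(u')-\kappa(u)\ge0$. Choose $w$ with $\kappa(v,w)=\kappa(v)$. Then $I(W,U|V)$ gives $\kappa(u,v,w)=\kappa(u,v)$, and so $I(W,V|U)$ gives $\kappa(u,w)=\kappa(u)$. Let $Z$ consist of all variables except $U$ and $W$. By $I(W,Z|U)$ and $I(U,Z|W)$,

$$\kappa(u,z)=\kappa(u,w,z)=\kappa(w,z)\oplus(\kappa(u)-\kappa(w)).$$

The same holds for $u'$ with the same $w$. Hence $\kappa(u',z)=\kappa(u,z)\oplus d$. Since $W$ is independent of the rest given $V$, the joint distribution also satisfies $\kappa(u',\cdot)=\kappa(u,\cdot)\oplus d$.

Now delete the value $u'$. Marginals not involving $U$ are unchanged, and the others are merely restricted. Any factorization restricts to the smaller universe. Conversely, a factorization on the smaller universe extends to $u'$: copy the values at $u$, and add $d$ in one factor containing $U$. By Lemma 1 the structure is unchanged, which contradicts minimality. □

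A *configuration* is a finite set $\Omega$ with a cost function $k$ in a basic scale, such that $\min k=0$ and no point is impossible. Its *levels* are the sets $F_j=k^{-1}(j)$.

The equivalence relations on $\Omega$ form a lattice under inclusion, whose least element is equality, $\Delta$. We name a relation by its non-singleton blocks, as in $[ab|cd]$ or $[abc]$. The relations $[ab]$ are the atoms of this lattice.

For each equivalence relation $\alpha$ introduce three variables $X^1_\alpha,X^2_\alpha,X^3_\alpha$. A point $\omega$ defines the tuple in which each of them equals the $\alpha$-class of $\omega$. Give this tuple cost $k(\omega)$, and make all other tuples impossible. Let $\Sigma(\Omega)$ be the resulting structure. In a statement such as $I(\alpha,\beta|\gamma)$, the three positions refer to the first, second and third copies respectively, so the sets involved are disjoint.

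A *realization* of $\Omega$ is any distribution $\kappa$, over any basic scale, with $M(\kappa)\supseteq\Sigma(\Omega)$. From now on $\tau$ is the top cost of the realization's scale, and $R$ is its support. The hypotheses of Lemma 4 belong to $\Sigma(\Omega)$, so we may assume that the three copies coincide on $R$. We call them $X_\alpha$, and write $\kappa_\alpha(s)$ for the marginal cost of the value $X_\alpha(s)$.

By (2), $I(\alpha,\alpha|C)$ holds exactly when $C$ determines $X_\alpha$ on the support. Thus $R$ inherits all functional dependences of $\Omega$. For $s,t\in R$, the set of those $\alpha$ with $X_\alpha(s)=X_\alpha(t)$ is therefore closed upwards and under meets, and it contains the greatest relation. Let $\theta(s,t)$ be its least element. Then

$$X_\alpha(s)=X_\alpha(t)\iff\theta(s,t)\le\alpha .$$

Consequently $\theta$ is symmetric, $\theta(s,t)=\Delta$ only if $s=t$, and

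$$\theta(s,u)\le\theta(s,t)\vee\theta(t,u). \tag{3}$$

We call $(\alpha,\beta)$ a *grid* if $\alpha\wedge\beta=\Delta$ and $I(\alpha,\beta|\alpha\vee\beta)\in\Sigma(\Omega)$. To check this, arrange each block of $\alpha\vee\beta$ as a table, with $\alpha$-classes as rows, $\beta$-classes as columns, and empty cells impossible. The costs must have the form $f(\text{row})\oplus g(\text{column})$. For example, four distinct points with $k(a)+k(d)=k(b)+k(c)$ give the grid $([ab|cd],[ac|bd])$, which we call a *square*.

**Lemma 5** *Let $(\alpha,\beta)$ be a grid, $\gamma=\alpha\vee\beta$ and $\theta(s,t)\le\gamma$. Put*

$$e(s,t)=\kappa_\alpha(s)+\kappa_\beta(t)-\kappa_\gamma(s).$$

*At most one $u\in R$ satisfies $\theta(u,s)\le\alpha$ and $\theta(u,t)\le\beta$. This tuple, denoted by $s\circ t$, exists if and only if $e(s,t)<\tau$, and its cost is then $e(s,t)$. Moreover,*

$$e(s,t)+e(t,s)=\kappa(s)+\kappa(t), \tag{4}$$

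*so at least one of $s\circ t$ and $t\circ s$ exists.*

*Proof.* Uniqueness follows from $\alpha\wedge\beta=\Delta$. Each of $X_\alpha$ and $X_\beta$ determines $X_\gamma$, so the claim on existence and cost is (2). Since $s\circ s=s$ and $t\circ t=t$, we have $\kappa(s)=e(s,s)$ and $\kappa(t)=e(t,t)$. Adding these gives (4). □

The next lemma adapts the Latin square argument that forces uniformity in probability theory (Zhang and Yeung 1997) (Li 2023).

**Lemma 6** *Suppose that $k$ is constant on each block of $\gamma$, and that the size of each block is a perfect square. Then $\theta(s,t)\le\gamma$ implies $\kappa(s)=\kappa(t)$.*

*Proof.* Identify each block with some $\mathbb Z_r^2$. Define $\alpha_1,\alpha_2,\alpha_3$ within the blocks by equality of the first coordinate, of the second coordinate, and of their sum. Any two of these form a grid with join $\gamma$.

We may assume that $s$ is cheapest among the tuples with its value of $X_\gamma$. On these tuples put $f_i=\kappa_{\alpha_i}-\kappa(s)$. Then $\kappa-\kappa(s)=f_i+f_j$ for all $i\ne j$, so $f_1=f_2=f_3$. For the grid $(\alpha_1,\alpha_2)$ we have $e(t,s)=\kappa_{\alpha_1}(t)<\tau$, so $u=t\circ s$ exists. Hence $f_1(t)=f_1(u)=f_2(u)=f_2(s)=0$. □

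### 4.2 FORCING AN ELEMENT OF GIVEN ORDER

**Proposition 2** *For each $m\ge2$ there are a configuration $\Omega$ over $\mathbf L_m$ and a statement $\sigma\notin\Sigma(\Omega)$ with the following property. If a realization of $\Omega$ violates $\sigma$, then its scale has an element of order $m$.*

*Proof.* Let $\Omega_0$ have one point $o$ of cost $0$ and six points of each cost $1,\dots,m-1$. Put

$$\Omega=\{(w,w')\in\Omega_0^2:\ k(w)+k(w')<m\},\qquad k(w,w')=k(w)+k(w').$$

Let $\sigma$ be $I(\Delta,\Delta\,|\,[p_0q_0])$ for two distinct points $p_0,q_0\in F_{m-1}$. It fails in $\Omega$, because $X_{[p_0q_0]}$ does not determine the point.

In a realization violating $\sigma$, some $s,t\in R$ have $\theta(s,t)=[p_0q_0]$. Among all distinct $p,q\in F_{m-1}$ and all $s,t$ with $\theta(s,t)=[pq]$, choose those for which $\mu=\kappa(s)$ is least.

A *copy* of $D\subseteq\Omega$ is a map $\varphi:D\to R$ with $\theta(\varphi(a),\varphi(b))=[ab]$ for all $a\ne b$. We construct a copy of almost all of $\Omega$, and show that it multiplies costs by a constant.

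*Step 1: the top level.* For distinct $r,r'\in F_{m-1}\setminus\{p,q\}$, use the square $([pr|qr'],[qr|pr'])$. By Lemma 6, all tuples that agree with $s$ on $X_{[pqrr']}$ have cost $\mu$. So $u(r,r')=s\circ t$ exists, has cost $\mu$, and satisfies

$$\theta(u(r,r'),s)\le[pr|qr'],\qquad\theta(u(r,r'),t)\le[qr|pr'].$$

Fix two further points $y,z\in F_{m-1}$. On $D=F_{m-1}\setminus\{p,q,y,z\}$ define $\varphi_1(r)=u(r,y)$ and $\varphi_2(r)=u(z,r)$. By (3),

$$\theta(\varphi_1(r),\varphi_1(r'))\le[prr'|qy]\wedge[qrr'|py]=[rr'],$$

and likewise for $\varphi_2$. Thus each of these maps is a copy if it is injective.

Suppose that neither is injective. If $\varphi_1$ takes the value $u$ twice, intersecting the bounds gives $\theta(u,s)\le[qy]$ and $\theta(u,t)\le[py]$. If $\varphi_2$ takes the value $v$ twice, then $\theta(v,s)\le[pz]$ and $\theta(v,t)\le[qz]$. Hence $\theta(u,v)\le[qy|pz]\wedge[py|qz]=\Delta$, so $u=v$. But then $\theta(u,s)\le[qy]\wedge[pz]=\Delta$, and similarly $\theta(u,t)=\Delta$. This contradicts $s\ne t$. So $D$ has a copy $\varphi$, all of whose values have cost $\mu$.

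*Step 2: the lower levels.* We add the points $a$ with $k(a)<m-1$ one at a time. Choose distinct $b,c,d\in D$. Since $k(b)+k(c)-k(a)\ge m$, the pair $([ab],[ac])$ is a grid with one empty cell.

If $v=\varphi(c)\circ\varphi(b)$ existed, (3) would give $\theta(v,\varphi(d))\le[ab|cd]\wedge[ac|bd]=\Delta$. Then $[bd]=\theta(v,\varphi(b))\le[ac]$, which is false. By Lemma 5, therefore, $\tau$ is finite, $u=\varphi(b)\circ\varphi(c)$ exists, and

$$\kappa(u)\le2\mu-\tau. \tag{5}$$

We have $\theta(u,\varphi(r))\le[ar]$ for every $r$ already in the domain. For $r=b,c$ this is the definition of $u$, and otherwise it follows from $[abr]\wedge[acr]=[ar]$. Also $u\ne\varphi(r)$. Indeed, equality would give $[br]\le[ab]$ if $r\ne b$, and $[bc]\le[ac]$ if $r=b$. So $\varphi(a)=u$ extends the copy. In the end $\varphi$ is defined on $\Omega\setminus\{p,q,y,z\}$.

*Step 3: the costs form an arithmetic progression.* For a square $a,b,c,d$ in the domain, we have $\varphi(a)=\varphi(b)\circ\varphi(c)$ and $\varphi(d)=\varphi(c)\circ\varphi(b)$. By (4),

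$$\kappa(\varphi(a))+\kappa(\varphi(d))=\kappa(\varphi(b))+\kappa(\varphi(c)).$$

The level $F_0$ is a single point. Every other level has at least four points in the domain, and these form a square in any order. Hence $\kappa(\varphi(\cdot))$ has a constant value $x_j$ on level $j$. Squares with $a\in F_{j-1}$, $b,c\in F_j$ and $d\in F_{j+1}$ show that $x_j=x_0+jx$ for some $x$. Since $x_{m-1}=\mu$, inequality (5) for level $m-2$ yields

$$x_0+(m-1)x<\tau\le x_0+mx. \tag{6}$$

*Step 4: $x_0=0$.* Let $\alpha$ and $\beta$ be equality of the first and of the second coordinate on $\Omega$. They form a grid whose join is the greatest relation. So $\kappa=\kappa_\alpha+\kappa_\beta$ on $R$.

The set $D$ contains two distinct points $r=(w,o)$ and $r'=(w',o)$. Each is a singleton block of $\alpha$, because $k(w)=k(w')=m-1$. Take $g\in R$ of cost $0$. By Lemma 5, $u=\varphi(r)\circ g$ and $u'=\varphi(r')\circ g$ exist, and $\kappa(u)=\mu-\kappa_\beta(\varphi(r))$. By (3),

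$$\theta(u,u')\le(\alpha\vee[rr'])\wedge\beta=[rr'].$$

Moreover $u\ne u'$, since otherwise $[rr']=\theta(\varphi(r),\varphi(r'))\le\alpha$. The minimality of $\mu$ now forces $\kappa_\beta(\varphi(r))=0$.

The tuples $\varphi(r)$ and $\varphi(o,o)$ agree on $X_\beta$, so $\kappa_\beta(\varphi(o,o))=0$. Symmetrically $\kappa_\alpha(\varphi(o,o))=0$, and thus $x_0=0$.

Hence $x=x_1$ belongs to the scale, and by (6) it has order $m$. □

### 4.3 FORCING MANY DEGREES

**Proposition 3** *For each $n\ge1$ there are a configuration $\Omega$ over $\mathbf P$ and a statement $\sigma\notin\Sigma(\Omega)$ that holds in every realization of $\Omega$ over $\mathbf L_1,\dots,\mathbf L_n$.*

*Proof.* Let $\Omega=\{0,\dots,2n+1\}\times\{1,\dots,9\}$ with $k(j,i)=j$. For $a=(j,i)$ put $\bar a=(2n+1-j,i)$.

Identify the six possible tuples of Example 1 with six points of $\Omega$, placing those of cost $0$ in $F_n$ and those of cost $1$ in $F_{n+1}$. Let $\gamma$ have these six points as its only non-singleton block. The variables $A,B,C,D$ partition this block, and so define four relations below $\gamma$. For these relations the premises of (R1) belong to $\Sigma(\Omega)$, while its conclusion $\sigma$ does not. Suppose that a realization over one of $\mathbf L_1,\dots,\mathbf L_n$ violates $\sigma$.

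*Step 1: a change of cost across an atom.* The conditioning set of each statement in (R1) determines $X_\gamma$. Suppose that $X_\gamma$ determined the cost on $R$. By (2), each of these statements would then hold for $\kappa$ exactly when it holds for the crisp relation $R$, and Lemma 3 would give $\sigma$. So there are $s,t\in R$ with $\theta(s,t)\le\gamma$ and $\kappa(s)\ne\kappa(t)$.

Let $\lambda$ have the non-singleton blocks $F_n$ and $F_{n+1}$, and let $\rho=\bigvee_{p\in F_n}[p\bar p]$. Then $(\lambda,\rho)$ is a grid with $\gamma\le\lambda\vee\rho$. One of $s\circ t$ and $t\circ s$ exists, and by Lemma 6 tuples with $\theta\le\lambda$ have equal costs. We thus obtain two tuples of different costs with $\theta\le\rho$.

Two relations whose non-singleton blocks are disjoint always form a grid. Splitting $\rho$ repeatedly and applying Lemma 5, we reach $p\in F_n$ and tuples, again called $s,t$, such that

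$$\theta(s,t)=[p\bar p],\qquad\delta=\kappa(t)-\kappa(s)\ge1.$$

*Step 2: descent.* Write $\langle ab\rangle=[ab|\bar a\bar b]$. We claim that for every $j\le n+1$ and every $a\in F_j\setminus\{p,\bar p\}$ there is $u_a\in R$ with

$$\theta(u_a,s)\le\langle pa\rangle,\qquad\theta(u_a,t)\le\langle\bar pa\rangle,\qquad\kappa(u_a)=\kappa(s)-(n-j)\delta. \tag{7}$$

For $a\in F_n\setminus\{p\}$, the pair $(\langle pa\rangle,\langle\bar pa\rangle)$ is a square, and $\langle pa\rangle\le\lambda$. By Lemma 6, $s\circ t$ has cost $\kappa(s)$ if it exists, and $t\circ s$ has cost $\kappa(t)$ if it exists. One of them exists, so by (4) both do. They serve as $u_a$ and $u_{\bar a}$. This proves the claim for levels $n$ and $n+1$.

Assume the claim for levels $j$ and $j+1$, where $1\le j\le n$, and let $a\in F_{j-1}$. Choose $b,c\in F_j$ and $d\in F_{j+1}$ whose second coordinates differ from each other and from those of $a$ and $p$. Then $p,a,b,c,d$ and their barred images are ten distinct points. By (3) and (7),

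$$\theta(u_b,u_c)\le[pbc|\bar p\bar b\bar c]\wedge[\bar pbc|p\bar b\bar c]=\langle bc\rangle .$$

Likewise $\theta(u_c,u_d)\le\langle cd\rangle$ and $\theta(u_b,u_d)\le\langle bd\rangle$.

The relations $\alpha=\langle ab\rangle\vee\langle cd\rangle$ and $\beta=\langle ac\rangle\vee\langle bd\rangle$ form a grid made of two squares, and $u_d=u_c\circ u_b$. By (4),

$$e(u_b,u_c)=\kappa(s)-(n-j+1)\delta<\tau .$$

So $u_a=u_b\circ u_c$ exists and has the required cost. Finally,

$$\theta(u_a,s)\le(\alpha\vee\langle pb\rangle)\wedge(\beta\vee\langle pc\rangle)=\langle pa\rangle,$$

and the same computation with $\bar p$ bounds $\theta(u_a,t)$. This proves the claim.

At level $0$, (7) gives a tuple of cost $\kappa(s)-n\delta$. This is negative, because $\kappa(s)<\tau\le n$ and $\delta\ge1$. We have reached a contradiction. □

### 4.4 THE CLASSIFICATION

**Theorem 3** *For any two scales $T$ and $T'$, continuous or finite,*

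$$\mathcal S(T)\subseteq\mathcal S(T')\iff\operatorname{Sp}(T)\subseteq\operatorname{Sp}(T').$$

*Proof.* An element $x$ of finite order $m\ge2$ defines an embedding $j\mapsto x^j$ of $\mathbf L_m$. We use this in both directions.

Assume the inclusion of spectra. By Lemma 2 it suffices to show that $\mathcal S(K)\subseteq\mathcal S(T')$ for each component $K$ of $T$. If $K=\mathbf L_m$, then $m\in\operatorname{Sp}(T')$, so $K$ embeds in $T'$. If $K=\mathbf P$, then $\infty\in\operatorname{Sp}(T')$, so $T'$ is continuous and is not Gödel's $t$-norm. If $K=\mathbf L$, then $\operatorname{Sp}(T')$ contains all orders, so $T'$ is continuous with a nilpotent component. In the last two cases Theorem 1 applies.

Conversely, assume $\mathcal S(T)\subseteq\mathcal S(T')$. Every spectrum contains $1$. Let $m\in\operatorname{Sp}(T)$ with $2\le m<\infty$. The structure $\Sigma(\Omega)$ of Proposition 2 lies in $\mathcal S(T)$, and hence in $\mathcal S(T')$. Lemma 2(i) yields a realization violating $\sigma$ over $\mathbf L_1$ or over a component of $T'$. By Proposition 2, $m\in\operatorname{Sp}(T')$.

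Finally let $\infty\in\operatorname{Sp}(T)$, so that $\mathcal P\subseteq\mathcal S(T')$. If $\infty\notin\operatorname{Sp}(T')$, then for some $n$ all components of $T'$ are among $\mathbf L_1,\dots,\mathbf L_n$. Applying Lemma 2(i) to the structure $\Sigma(\Omega)$ and the statement $\sigma$ of Proposition 3, we obtain a contradiction. □

**Corollary 1** *$\mathcal S(\mathbf L_m)\subseteq\mathcal S(\mathbf L_n)$ if and only if $m=\lceil n/c\rceil$ for some positive integer $c$. In particular, the classes $\mathcal S(\mathbf L_n)$ are pairwise distinct, and $\mathcal S(\mathbf L_m)$ is incomparable with $\mathcal S(\mathbf L_{m+1})$ for every $m\ge3$.*

**Corollary 2** *No finite scale realizes all the structures of a continuous $t$-norm other than Gödel's.*

**Example 4** The spectra of $\mathbf L_3$, $\mathbf L_4$ and $\mathbf L_5$ are $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,2,3,5\}$. So under Łukasiewicz' $t$-norm, some structure can be realized with the degrees $0,\frac13,\frac23,1$ but not with $0,\frac14,\frac12,\frac34,1$, however large the finite universes are. With multiples of $\frac15$ it can be realized again. The ordering in Corollary 1 therefore differs both from the ordering by size and from the divisibility ordering that governs the finite-valued Łukasiewicz logics (Łukasiewicz and Tarski 1930). ◇

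## 5 CONCLUSIONS

The independence structures available on a scale determine its spectrum, and are determined by it. For continuous $t$-norms this leaves three theories. Gödel's $t$-norm obeys the most rules, while the rules of Łukasiewicz' $t$-norm are exactly those common to all scales. Strict positivity gives five theories, and finite scales give infinitely many.

Two questions remain open. First, the structures of Section 4 use very many variables, and we do not know how few suffice to detect an element of order $m$. Second, Theorem 2 covers only continuous $t$-norms. The proof of Proposition 2 depends on impossible tuples, so strictly positive distributions on finite scales need a further argument.

## References

G. de Cooman (1997). Possibility theory I–III. *International Journal of General Systems* 25, 291–371.

P. Fonck (1994). Conditional independence in possibility theory. *Proceedings of UAI 1994*. arXiv:1302.6806.

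M. Hannula (2024). Conditional independence on semiring relations. *Proceedings of ICDT 2024*. arXiv:2310.01910.

C. Herrmann (1995). On the undecidability of implications between embedded multivalued database dependencies. *Information and Computation* 122, 221–235.

B. Jónsson (1953). On the representation of lattices. *Mathematica Scandinavica* 1, 193–206.

C. T. Li (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory* 69. arXiv:2205.11461.

J. Łukasiewicz and A. Tarski (1930). Untersuchungen über den Aussagenkalkül. *Comptes Rendus des Séances de la Société des Sciences et des Lettres de Varsovie, Classe III* 23, 30–50.

G. Mayor and J. Torrens (1993). On a class of operators for expert systems. *International Journal of Intelligent Systems* 8, 771–778.

P. S. Mostert and A. L. Shields (1957). On the structure of semigroups on a compact manifold with boundary. *Annals of Mathematics* 65, 117–143.

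M. Studený (1992). Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference*, vol. B, 377–396.

M. Studený (1993). Formal properties of conditional independence in different calculi of AI. *Proceedings of ECSQARU 1993*, LNCS 747, 341–348.

J. Vejnarová (2000). Conditional independence and Markov properties in possibility theory. *Proceedings of UAI 2000*. arXiv:1301.3900.

Z. Zhang and R. W. Yeung (1997). A non-Shannon-type conditional inequality of information quantities. *IEEE Transactions on Information Theory* 43, 1982–1986.
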